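# Limits of certification with soft Neumann constraints: Rough boundaries almost restore the energy estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A posteriori error bounds for physics-informed neural networks with soft boundary constraints rest on an estimate of the error by the boundary residual. For the Klein–Gordon equation with Neumann boundary condition in dimension $d\ge2$, such an estimate holds in $H^{2/3}$ on smooth domains, and on the disc nothing better is true. We determine which Sobolev exponents are possible on Lipschitz domains. We construct an explicit $C^1$ domain, arbitrarily close to the ball, on which the boundary residual controls the error in $H^s$ for every $s<1$. The energy norm $s=1$ is out of reach on every bounded Lipschitz domain, even if the residual is measured in the supremum norm. The best exponent takes exactly the values in $[1/2,1]$, each on a dense set of $C^1$ domains.

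## I. Introduction

A physics-informed neural network (PINN) often satisfies its boundary condition only approximately. Hillebrecht and Unger [1] bound the resulting error by the supremum norm of the boundary residual, provided that the system is input-to-state stable. Their Klein–Gordon example with soft Neumann constraints lacks this property, and they leave its analysis open. Their later bound [2] needs no exponential stability, but it uses the time derivative of the boundary residual. We ask how strong a norm can be certified from the size of the residual alone.

For square integrable residuals this is a classical regularity question. The exponent $1/2$ goes back to Lions and Magenes [3] and Miyatake [4]. Lasiecka and Triggiani [5] showed that a flat boundary permits no more than $3/4$. The closest earlier work is that of Tataru [6], who obtained $2/3$ for all smooth domains and $5/6$ for strictly concave boundaries. The exponent $2/3$ corresponds to the bound $\lambda^{1/3}$ for boundary values of Neumann eigenfunctions of frequency $\lambda$, which is attained on the disc [7]. For piecewise smooth planar domains, see [8].

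Irregular boundaries can localize Neumann eigenfunctions [9], so one might expect roughness only to weaken these estimates. Our main result, Theorem III.5, shows that it can remove every power of $\lambda$ from the trace bound. Certificates then exist in every $H^s$ with $s<1$. To our knowledge, no domain with an exponent above $5/6$ was known for $d\ge2$. Theorem III.3 shows that this is optimal, and Theorem III.9 identifies all exponents that occur.

Several ingredients are borrowed. Frequency-domain characterizations such as Lemma III.1 are standard in admissibility theory, see [10]. The first-order expansion at a slightly rough surface is due to Rayleigh and Rice [11], and the damping of grazing waves by roughness is known in radio physics on a formal level [12]. The surface waves in Lemma III.8 come from the variational argument of [13], [14].

*Notation.* We put $n=d-1$ and $\langle x\rangle=(1+|x|^2)^{1/2}$. Norms without subscript are $L^2$ norms. We write $\nu$ for the outer normal, $\mathcal T$ for the trace operator and $\mathbb S$ for the unit sphere in $\mathbb R^d$. The Fourier transform is unitary. We fix a smooth $\chi\colon[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$.

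## II. Problem description

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain, and let $u$ solve $\partial_t^2u=\Delta u-\frac14u$ with $\partial_\nu u=0$. The error $e=\hat u-u$ of a real approximation $\hat u$ satisfies

$$
\begin{aligned}
\partial_t^2e&=\Delta e-\tfrac14e+R&&\text{in }(0,\infty)\times\Omega,\\
(e,\partial_te)&=R_0&&\text{at }t=0,\\
\partial_\nu e&=R_b&&\text{on }(0,\infty)\times\partial\Omega,
\end{aligned}\tag{1}
$$

with residuals that can be computed from $\hat u$. Let $\Delta_N$ be the Neumann Laplacian and $\Lambda=(\frac14-\Delta_N)^{1/2}$. As in [1], we work with mild solutions. In terms of $E=\partial_te+i\Lambda e$, they are given by

$$
E(t)=\mathrm e^{it\Lambda}E(0)+\int_0^t\mathrm e^{i(t-\tau)\Lambda}(R+\mathcal T^*R_b)(\tau)\,d\tau. \tag{2}
$$

We measure the error by $\|e(t)\|_s=\|\Lambda^{s-1}E(t)\|$. For $0\le s\le1$ this is a norm for $(e,\partial_te)$ in $H^s\times(H^{1-s})^*$. For $s=1$ it is the energy norm used in [1].

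Throughout, $p\in[2,\infty]$ is fixed. The case $p=\infty$ corresponds to the certificate in [1], and $p=2$ to the training loss.

**Definition II.1.** The *gain* $\gamma_s(t)$ is the supremum of $\|e(t)\|_s$ over all solutions of (1) with $R=0$, $R_0=0$ and $\|R_b\|_{L^p((0,t)\times\partial\Omega)}\le1$. With $\gamma_s=\gamma_s(1)$, the *certification exponent* is

$$s(\Omega)=\sup\{s\le1:\gamma_s<\infty\}.$$

The gain is nondecreasing and subadditive in $t$, so its finiteness does not depend on $t>0$. If it is finite, then (2) gives the certificate

$$
\|e(t)\|_s\le\|e(0)\|_s+\int_0^t\|\Lambda^{s-1}R\|\,d\tau+\gamma_s(t)\|R_b\|_{L^p}. \tag{3}
$$

If it is infinite, then arbitrarily small residuals produce arbitrarily large errors, and no function of these residual norms is a certificate.

**Problem II.2.** Determine the possible values of $s(\Omega)$, and decide whether $\gamma_1$ can be finite.

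We use three known facts.

- **(F1)** $\|v\|_{L^2(\partial\Omega)}^2\lesssim\|v\|\,\|v\|_{H^1}$ for $v\in H^1(\Omega)$. In particular, $\mathcal T\Lambda^{-3/4}$ is bounded.
- **(F2)** Let $V=\{v\in H^1(\Omega):\Delta v\in L^2(\Omega),\ \partial_\nu v\in L^2(\partial\Omega)\}$. Then $\mathcal T\colon V\to H^1(\partial\Omega)$ is bounded, and $C^\infty(\overline\Omega)$ is dense in $V$ [15], [16].
- **(F3)** If $g\in L^2(\mathbb R^d)$ is supported in a ball of radius $\rho$, then $\|\hat g\|_{L^2(\mathbb S)}\lesssim\rho^{1/2}\|g\|$. This is the dual form of [17, Thm. 7.1.26].

## III. Error estimation

We first reduce Problem II.2 to trace estimates. We then prove the obstruction that holds on all domains, construct the domains that come arbitrarily close to it, and determine the range of $s(\Omega)$.

### A. Reduction to trace estimates

For $\lambda\ge1$, $v\in D(\Delta_N)$ and $1/p+1/p'=1$, put

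$$
[v]_\lambda=\|v\|+\lambda^{-1}\|(\Delta+\lambda^2)v\|,\qquad
K(\lambda)=\sup_{\|v\|=1}\|\mathcal T\mathrm e^{it\Lambda}\chi(\Lambda/\lambda)v\|_{L^{p'}((0,1)\times\partial\Omega)}.
$$

**Lemma III.1.** *The following statements hold, with constants that depend only on $|\partial\Omega|$ and the constant in (F1).*

*(a) $s(\Omega)=1-\limsup_{\lambda\to\infty}\log K(\lambda)/\log\lambda$.*

*(b) Let $0\le a\le1$. If $\|v\|_{L^2(\partial\Omega)}\le A\lambda^a[v]_\lambda$ for all $v$ and $\lambda$, then $\gamma_{1-a}\lesssim A$ and $K(\lambda)\lesssim A\lambda^a$.*

*(c) $\|v\|_{L^1(\partial\Omega)}\lesssim(1+K(4\lambda))[v]_\lambda$.*

*Proof.* By duality, $\gamma_s$ is comparable to the supremum of $\|\mathcal T\mathrm e^{it\Lambda}\Lambda^{s-1}v\|_{L^{p'}}$ over normalized finite sums $v$ of eigenfunctions. Hence $K(\lambda)\lesssim\gamma_s\lambda^{1-s}$. Conversely, a dyadic decomposition gives $\gamma_s\lesssim\sum_{m\ge0}2^{m(s-1)}K(2^m)$. Constant functions show that $K$ is bounded below, and (a) follows.

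Let $v_m$ be the spectral component of $v$ with $\Lambda\in[m-1,m)$. Then $[v_m]_m\lesssim\|v_m\|$. Choose a Schwartz function $\vartheta$ with $|\vartheta|\ge1$ on $[0,1]$ and compact Fourier support. The functions $\vartheta(t)\mathcal T\mathrm e^{it\Lambda}\Lambda^{-a}v_m$ have norm $\lesssim A\|v_m\|$ in $L^2(\mathbb R\times\partial\Omega)$, and their Fourier supports in time have bounded overlap. This proves (b).

For (c), choose instead a Schwartz function with $\int\vartheta(t)\mathrm e^{it\tau}dt=1$ for $|\tau|\le1$. Then $v_m=\int\vartheta(t)\mathrm e^{-imt}\mathrm e^{it\Lambda}v_m\,dt$. Splitting this integral into unit intervals gives $\|v_m\|_{L^1(\partial\Omega)}\lesssim K(4\lambda)\|v_m\|$ for $m\le4\lambda$. Since $\sum\langle m-\lambda\rangle^2\|v_m\|^2\lesssim[v]_\lambda^2$, we have $\sum\|v_m\|\lesssim[v]_\lambda$. The sum of the components with $m>4\lambda$ has $H^1$ norm $\lesssim[v]_\lambda$, so (F1) applies to it. ∎

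Since $\|v\|_{H^1}\lesssim\lambda[v]_\lambda$, (F1) allows $a=1/2$ in (b). This recovers the classical exponent.

**Corollary III.2.** *On every bounded Lipschitz domain, $\gamma_{1/2}<\infty$.*

### B. An obstruction on every domain

**Theorem III.3.** *On every bounded Lipschitz domain in dimension $d\ge2$, we have $\gamma_1=\infty$. If a nonempty open part of $\partial\Omega$ is of class $C^{1,\alpha}$ with $0<\alpha\le1$, then $s(\Omega)\le1-\alpha/32$.*

*Proof.* It suffices to treat $p=\infty$. Almost every boundary point has a tangent plane and is a Lebesgue point of $\nu$. Take such a point as origin, with tangent plane $\{x_d=0\}$, and let $\Omega_r=\Omega/r$.

Fix $b\in C_c^\infty(B(0,1))$, even in the last variable and equal to $1$ near $0$. For large $N$, consider the grazing packet

$$z(t,x)=N^{-1}\sin(N(t-x_1))\,b(x_1-t,x_2,\dots,x_n,N^{1/2}x_d).$$

Since $(\partial_t^2-\partial_1^2)z=0$, we have $\|\nabla_{t,x}z\|+\|\Box z\|\lesssim N^{-1/4}$, where $\Box=\partial_t^2-\Delta$. Moreover, $\partial_dz=0$ on the tangent plane. Hence, for all sufficiently small $r$,

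$$
\sup_{0\le t\le1}\big(\|\partial_\nu z\|_{L^2(\partial\Omega_r)}+\|\partial_\nu z_t\|_{L^2(\partial\Omega_r)}\big)\le N^{-1/4},
\qquad\int_0^1\!\!\int_{\partial\Omega_r}z_t^2\gtrsim1. \tag{4}
$$

Let $\tilde e$ solve $\Box\tilde e+r^2\tilde e/4=0$ in $\Omega_r$, with zero initial data and $\partial_\nu\tilde e=z_t$. It has finite energy because the datum is smooth in time. Testing with $z_t$ gives

$$
\frac d{dt}\Big[\int_{\Omega_r}(\tilde e_tz_t+\nabla\tilde e\cdot\nabla z)-\int_{\partial\Omega_r}\tilde e\,\partial_\nu z\Big]
=\int_{\Omega_r}\big(\tilde e_t\Box z-\tfrac{r^2}4\tilde ez_t\big)+\int_{\partial\Omega_r}(z_t^2-\tilde e\,\partial_\nu z_t).
$$

Let $A$ be the maximal energy norm of $\tilde e$ on $[0,1]$. Then $\|\tilde e\|_{H^1}\lesssim A$, and the trace constant on $B(0,2)\cap\partial\Omega_r$ is uniform in $r$. Integrating the identity and using (4) yields $A\gtrsim N^{1/4}$.

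Switch the datum off when this maximum is reached, and set $e(t,x)=r\tilde e(t/r,x/r)$. We obtain a boundary residual of size $O(1)$, supported in $[0,r]\times B(0,2r)$. By conservation of energy,

$$\|E(1)\|\gtrsim N^{1/4}r^{d/2}. \tag{5}$$

Vitali's covering theorem provides finitely many disjoint balls of this kind with $\sum r_i^n\gtrsim1$. On the $i$th ball we use $\lfloor1/r_i\rfloor$ time translates of the residual that do not overlap. Every signed sum of these residuals has size $O(1)$. Averaging $\|E(1)\|^2$ over the signs gives

$$\gamma_1^2\gtrsim\sum_ir_i^{-1}N^{1/2}r_i^d\gtrsim N^{1/2}.$$

Thus $\gamma_1=\infty$.

On a $C^{1,\alpha}$ part of the boundary, the first quantity in (4) is $O(Nr^\alpha)$, and (4) holds with the common radius $r=N^{-2/\alpha}$. As an $L^2(\partial\Omega)$-valued function of time, each residual has total variation $O(Nr^{n/2})$. Integration by parts in (2), together with (F1), gives $\|\Lambda^{1/4}E(1)\|\lesssim Nr^{n/2}$. Therefore (5) persists after projection onto $\Lambda\le CN^3r^{-2}$, and this threshold is at most $Cr^{-4}$. The same averaging now gives $\gamma_s\gtrsim r^{4(1-s)-\alpha/8}$. Letting $r\to0$ proves the second claim. ∎

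### C. Rough boundaries

Fix a large closed ball $B$. Let $\mathcal D$ be the set of $P\in C^1(B)$ such that $P>0$ on $\partial B$, zero is a regular value of $P$, and $\Omega_P=\{P<0\}$ is nonempty and connected. This set is open in $C^1(B)$.

**Assumption III.4.** The numbers $\delta_j>0$ satisfy $\delta_{j+1}/\delta_j\to0$, and $\delta_{j+1}/\delta_j\ge(j+1)^{-1/2}$ for all large $j$.

Let $\mathbf e_j$ run cyclically through the standard basis of $\mathbb R^d$, and define the $C^1$ function

$$H(x)=\sum_{j\ge2}\frac{\delta_j}{j!}\cos(j!\,\mathbf e_j\cdot x).$$

Large boundary traces are caused by grazing waves. For each grazing wave, one term of $H$ scatters a definite portion into the interior. The proof bounds this portion by the energy and recovers the trace from it.

**Theorem III.5.** *Let Assumption III.4 hold, and let $\mathcal C\subset\mathcal D$ be a compact set on which $P-H$ is bounded in $C^2(B)$. For every $a>0$ there is $\lambda_0$ such that*

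$$\|v\|_{L^2(\partial\Omega_P)}\le\lambda^a\,\delta_J^{-1}\,[v]_\lambda$$

*for all $P\in\mathcal C$, $v\in D(\Delta_N)$ and $\lambda\ge\lambda_0$. Here $J$ is defined by $(J+1)!\le\lambda<(J+2)!$.*

*Proof.* Suppose that the estimate fails along a sequence of triples $(\lambda,P,v)$ with $\lambda\to\infty$. We may assume that the functions $P$ converge in $\mathcal D$ and, at the cost of a constant, that $v$ is real.

Dilate to $D=\lambda\Omega_P$ and $\Gamma=\partial D$, and keep the name $v$. Put $f=v|_\Gamma$, $F=(\Delta+1)v$ and $\delta=\delta_J$. After normalization,

$$\|f\|_{L^2(\Gamma)}=1,\qquad\lambda^{-1/2}\|v\|_{H^1(D)}+\lambda^{1/2}\|F\|\lesssim\lambda^{-a}\delta. \tag{6}$$

We write $A\lessapprox A'$ for $A\le CJ^CA'$, and we set

$$k=\lceil\log^2J\rceil,\qquad\kappa=2^{-k},\qquad\rho=\lambda/k!,\qquad\eta=J^{-d-3},\qquad L=J^{d+4}.$$

Then $\kappa$ decays faster than every power of $J$, while $J$, $1/\kappa$ and $k!$ are all $\lambda^{o(1)}$. Assumption III.4 gives $\lambda^{-1/2}\lesssim\delta\lesssim2^{-J}$ and

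$$\delta+\delta_k\lesssim\kappa,\qquad\delta_{J+k}+\rho^{-1}\lesssim\kappa\delta,\qquad\delta\,(J+k)!\lesssim\lambda. \tag{7}$$

**Step 1: Local geometry.** Let $P_\lambda(x)=\lambda P(x/\lambda)$. Eventually $\delta_j$ decreases and $j!\,\delta_j$ increases at least geometrically. Splitting the series at any index $i$ therefore gives

$$|\nabla P_\lambda(x)-\nabla P_\lambda(x')|\lesssim\delta_i\big(1+i!\,|x-x'|/\lambda\big). \tag{8}$$

For $y\in\Gamma$, write $x=y+z+t\nu(y)$, with $z$ in the tangent plane. By (8) with $i=k$ and $i=J$, the domain is given in $B(y,10\rho)$ by $t<h(z)$, where

$$h(0)=0,\qquad|\nabla h(z)|\lesssim\min\{\kappa,\delta\langle z\rangle\}.$$

With $q_j=j!/\lambda$, define on the whole tangent plane

$$h_j(z)=-\frac{\delta_j\cos(q_j\mathbf e_j\cdot(y+z))}{q_j\,|\nabla P_\lambda(y)|},\qquad\tilde h=\ell+\sum_jh_j.$$

Here $\ell$ is the affine function for which $\tilde h(0)=0$ and $\nabla\tilde h(0)=0$. We claim that

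$$|h-\tilde h|+|\nabla(h-\tilde h)|\lesssim\kappa\delta\langle z\rangle^3\qquad\text{for }|z|\le2\rho. \tag{9}$$

Indeed, $\nabla h=-\nabla_zP_\lambda/\partial_tP_\lambda$, evaluated at $(z,h(z))$. The denominator is $|\nabla P_\lambda(y)|+O(\kappa)$ and the numerator is $O(\delta\langle z\rangle)$. Evaluating the numerator at $(z,0)$ changes it by $O(\kappa\delta\langle z\rangle^2)$, by (7) and (8) with $i=J+k$. Replacing the $C^2$ part of $P_\lambda$ by its affine Taylor polynomial changes it by $O(|z|/\lambda)$. This bounds the gradient in (9), and integration bounds $h-\tilde h$.

**Step 2: Testing with transversal waves.** Put

$$\mathcal B_h\psi=\nabla h\cdot\nabla\psi+h(\Delta+1)\psi.$$

We claim that there are a fixed Schwartz seminorm $\|\cdot\|_*$ and a function $\Phi$ with $\|\Phi\|_{L^2(\Gamma)}\lessapprox\kappa$ that have the following property. If $f_y(z)=\chi(|z|/\rho)f(y+z+h(z)\nu(y))$, and if $\psi$ is a Schwartz function with Fourier support in $\{|\xi|\le1-\eta/2\}$, then

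$$
\Big|\int f_y\psi\,dz\Big|\le\Phi(y)\|\psi\|_*,\qquad
\Big|\int f_y\,\mathcal B_{\tilde h}\psi\,dz\Big|\le\delta\,\Phi(y)\|\psi\|_*. \tag{10}
$$

To prove this, let $\varphi$ be one of the two Helmholtz solutions

$$\frac{\sin(t\sqrt{1+\Delta_z})}{\sqrt{1+\Delta_z}}\,\psi,\qquad\cos(t\sqrt{1+\Delta_z})\,\psi.$$

Both have the form $\varphi(x)=\int_{\mathbb S}\mathrm e^{i\omega\cdot(x-y)}\beta(\omega)\,d\omega$, with $\beta$ supported where $|\omega\cdot\nu(y)|\ge\theta:=(\eta/2)^{1/2}$. Choose the seminorm so that $\|\beta\|_{C^{d+4}}\le\|\psi\|_*$, and assume $\|\psi\|_*=1$.

If $\nu_0$ is a unit vector and $\beta$ is supported where $|\omega\cdot\nu_0|\ge\theta/2$, integration by parts on $\mathbb S$ gives

$$\Big|\int_{\mathbb S}\mathrm e^{i\omega\cdot x}\beta\,d\omega\Big|\lessapprox\langle x\rangle^{-d-4}\|\beta\|_{C^{d+4}}\qquad\text{whenever }|x\cdot\nu_0|\le\theta|x|/4. \tag{11}$$

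The reason is that the stationary points $\pm x/|x|$ have distance at least $\theta/4$ from the support.

Cover $\Gamma$ by $\lambda^{o(1)}$ balls $B(y_0,\rho)$ with $y_0\in\Gamma$. For $y$ in such a ball, let $\chi_0(x)=\chi(|x-y_0|/(4\rho))$. Green's formula and $\partial_\nu v=0$ give

$$\int_\Gamma f\,\partial_\nu(\chi_0\varphi)=\int_{\mathbb S}\mathrm e^{-i\omega\cdot y}\beta\,G\,d\omega, \tag{12}$$

where

$$G(\omega)=\int_D\mathrm e^{i\omega\cdot x}\big((2i\omega\cdot\nabla\chi_0+\Delta\chi_0)v-\chi_0F\big)\,dx.$$

The function $G$ does not depend on $y$. By (F3) and (6),

$$\|G\|_{L^2(\mathbb S)}\lesssim\rho^{-1/2}\|v\|+\rho^{1/2}\|F\|\le\lambda^{-a+o(1)}\delta.$$

Let $\Phi_0(y)$ be the supremum of the modulus of the right-hand side of (12), taken over all $\beta$ with $\|\beta\|_{C^{d+4}}\le1$ that are supported where $|\omega\cdot\nu(y_0)|\ge\theta/2$. Boundary points $y,y'$ in the ball satisfy $|(y-y')\cdot\nu(y_0)|\lesssim\kappa|y-y'|$, and $\kappa=o(\theta)$. For any measurable choice $y\mapsto\beta_y$, estimate (11) thus bounds the inner product of $\mathrm e^{-i\omega\cdot y}\beta_y$ and $\mathrm e^{-i\omega\cdot y'}\beta_{y'}$ by $CJ^C\langle y-y'\rangle^{-d-4}$. Schur's test gives $\|\Phi_0\|\lessapprox\|G\|$ on each ball. Summing over the balls, we obtain

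$$\|\Phi_0\|_{L^2(\Gamma)}\le\lambda^{-a+o(1)}\delta\lesssim\kappa\delta.$$

We turn to the left-hand side of (12). Put $\Phi_1(y)=\int_\Gamma\langle x-y\rangle^{-d}|f(x)|\,dS(x)$. By Schur's test, $\|\Phi_1\|\lesssim1$. For $|t|\le|h(z)|$, estimate (11) bounds $\varphi$ and its derivatives up to order three by $CJ^C\langle z\rangle^{-d-4}$. Up to an error $\lessapprox\rho^{-1}\Phi_1(y)$, the left-hand side of (12) is therefore

$$\int f_y(z)\,\big(\partial_t\varphi-\nabla h\cdot\nabla_z\varphi\big)(z,h(z))\,dz.$$

Expand the bracket at $t=0$. For the sine solution it equals $\psi$, up to an error $\lessapprox\delta\langle z\rangle^{-d}$. For the cosine solution it equals $-\mathcal B_h\psi$, up to an error $\lessapprox\delta^2\langle z\rangle^{-d}$. By (9), replacing $h$ by $\tilde h$ adds an error $\lessapprox\kappa\delta\langle z\rangle^{-d}$. In view of (7), this proves (10) with $\Phi=CJ^C(\Phi_0/\delta+\kappa\Phi_1)$.

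**Step 3: The trace concentrates on grazing frequencies.** Fix a real radial Schwartz function $w_0$ on $\mathbb R^n$ with norm one and Fourier support in the unit ball. Put $w(z)=L^{-n/2}w_0(z/L)$ and $g_y=wf_y$.

Choose a smooth vector field $X_0$ that points strictly outward on the boundary of the limiting domain. Let $X(x)=X_0(x/\lambda)$ and $\sigma=X\cdot\nu$. Then $\sigma\asymp1$ on $\Gamma$, and $\sigma$ varies by $O(\kappa)$ over distances $10\rho$. On the tangent bundle of $\Gamma$, define the measure

$$d\mu=\sigma(y)\,|\hat g_y(\xi)|^2\,d\xi\,dS(y).$$

For $W\in\{w^2,\ L^2|\nabla w|^2,\ L^4|\Delta w|^2\}$ and any function $m\ge0$ on $\Gamma$, we have

$$
\int_\Gamma\sigma(y)\int W(z)\chi(|z|/\rho)^2\,m(y+z+h(z)\nu(y))\,dz\,dS(y)=\Big(\int W+O(\kappa)\Big)\int_\Gamma\sigma m. \tag{13}
$$

To see this, write the left-hand side as an integral over pairs $x,y\in\Gamma$. Integrate first in $y$, using the tangent plane at $x$ as a chart. The Jacobians, the ratio $\sigma(y)/\sigma(x)$, and the ratios of both projected distances to $|x-y|$ are $1+O(\kappa)$. Since $W$ is radial and decays rapidly on the scale $L\lesssim\kappa\rho$, formula (13) follows.

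Rellich's identity is valid by (F2). Together with (6) it gives

$$\int_\Gamma\sigma(f^2-|\nabla_\Gamma f|^2)=\int_D\Big((v^2-|\nabla v|^2)\operatorname{div}X+2\nabla v\cdot(DX)\nabla v+2F\,X\cdot\nabla v\Big)=O(\delta^2).$$

Apply (13) to $m=f^2$ and $m=|\nabla_\Gamma f|^2$. In $\nabla g_y$, the terms in which the window or the cutoff is differentiated have total norm $O(1/L)$. Hence $\mu$ has mass $\asymp1$, and

$$\int(|\xi|^2-1)\,d\mu=O(1/L).$$

The first estimate in (10), applied to $\psi=w\mathrm e^{-i\xi\cdot z}$, shows that

$$\mu(|\xi|\le1-\eta)\lessapprox\kappa^2. \tag{14}$$

Consequently $\int(1-|\xi|^2)_+\,d\mu\lesssim\eta$, and so $\int(|\xi|^2-1)_+\,d\mu\lesssim\eta$. It follows that all but $O(1/J)$ of the mass of $\mu$ lies in the shell $\big||\xi|-1\big|\le J\eta$.

**Step 4: Grazing frequencies are scattered.** Let $c=1/(2\sqrt d)$. Every tangent vector $\zeta$ in the shell satisfies $\pm\mathbf e_j\cdot\zeta\ge c$ for some sign and some $j\in\{J-d+1,\dots,J\}$. Fix $j$ and the sign. Since the cosine is even, we may take the sign to be positive. Let $Z$ be the corresponding set of pairs $(y,\zeta)$. We show that $\mu(Z)\to0$.

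For $q=q_j$ we have $(J+2)^{-d-1}\le q\le1/J$. Thus $J\eta+1/L=o(q)$. We also have $\delta\le\delta_j\lessapprox\delta$. Let $b$ be the tangential component of $q\mathbf e_j$. For $(y,\zeta)\in Z$, put

$$\xi=\zeta-b,\qquad\psi=w\mathrm e^{-i\xi\cdot z}.$$

Since $b\cdot\zeta\ge cq$ and $|b|\le q$, both $\xi$ and $\xi-b$ have length at most $1-cq/2$ for large $J$. Moreover, $|1-|\xi|^2|\lesssim q$. For a function $h'$ on the tangent plane, let $I(h')=\int f_y\,\mathcal B_{h'}\psi\,dz$. Explicitly,

$$
I(h')=\int\mathrm e^{-i\xi\cdot z}\Big[\big((1-|\xi|^2)h'-i\xi\cdot\nabla h'\big)g_y+\big(\nabla h'\cdot\nabla w+h'(\Delta w-2i\xi\cdot\nabla w)\big)f_y\Big]dz. \tag{15}
$$

We take norms in $L^2(Z;\sigma\,d\zeta\,dS)$. The second estimate in (10) gives $\|I(\tilde h)\|\lessapprox\kappa\delta$, which is $o(\delta_j)$. Split $\tilde h=h_<+h_j+h_>$, where $h_>=\sum_{i>j}h_i$.

*Finer scales.* We have $\|\nabla h_>\|_\infty+q\|h_>\|_\infty\lesssim\delta_{j+1}$. Plancherel's theorem, (13) and (15) give $\|I(h_>)\|\lesssim\delta_{j+1}=o(\delta_j)$.

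*Coarser scales.* The value and gradient of $h_<$ at $0$ are those of $-h_j-h_>$, so they are $\lessapprox\delta$. Its higher derivatives are $\lesssim\sum_{i<j}\delta_iq_i\lessapprox\delta$. Hence $\|\mathcal B_{h_<}\psi\|_*\lessapprox\delta$. The frequencies of $h_<$ are at most $q/j$, so $\mathcal B_{h_<}\psi$ has Fourier support in the ball of radius $1-cq/4\le1-\eta/2$. The first estimate in (10) gives $\|I(h_<)\|\lessapprox\kappa\delta$, which is again $o(\delta_j)$.

*The scale $j$.* Write $h_j=A\mathrm e^{-ib\cdot z}+\bar A\mathrm e^{ib\cdot z}$, where $|A|\asymp\delta_j/q$. The terms of (15) that contain derivatives of $w$ have norm $\lesssim\delta_j/(qL)=o(\delta_j)$. Of the remaining terms, the second exponential produces $O(\delta_j)\,\hat g_y(\xi-b)$, whose norm is $o(\delta_j)$ by (14). The first exponential produces

$$(2\pi)^{n/2}A\,(1-\xi\cdot\zeta)\,\hat g_y(\zeta),\qquad\text{where}\quad1-\xi\cdot\zeta=1-|\zeta|^2+b\cdot\zeta\ge cq/2.$$

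The norm of this term is $\gtrsim\delta_j\,\mu(Z)^{1/2}$.

Combining these estimates gives $\mu(Z)\to0$. The $2d$ sets $Z$ cover the shell, so the total mass of $\mu$ tends to zero. This contradicts Step 3. ∎

**Corollary III.6.** *Let $P\in\mathcal D$ and $P-H\in C^2(B)$.*

*(a) If $\delta_j=(\log j)^{-j}$, then $s(\Omega_P)=1$. For every $a>0$ we have $K(\lambda)=O(\lambda^a)$, uniformly on each set $\mathcal C$ as in Theorem III.5.*

*(b) If $\delta_j=(j!)^{-\alpha}$ with $0<\alpha\le1/2$, then $\Omega_P$ is of class $C^{1,\alpha}$ and $s(\Omega_P)\ge1-\alpha$.*

*Proof.* Both sequences satisfy Assumption III.4. In the first case $\delta_J^{-1}=\lambda^{o(1)}$. In the second case $\delta_J^{-1}\le\lambda^\alpha$, and $\sum_j(j!)^{-\alpha}\min\{1,j!\,t\}\lesssim t^\alpha$ gives the regularity. Apply Lemma III.1(b), using (F1) for $\lambda\le\lambda_0$. ∎

### D. The range of the exponent

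We now write $K(P,\lambda)$ to display the dependence on the domain.

**Lemma III.7.** *The function $K$ is continuous on $\mathcal D\times[1,\infty)$.*

*Proof.* Let $P\to P_0$. In the flow coordinates of a smooth transversal vector field, the boundaries are graphs that converge in $C^1$. Hence there are diffeomorphisms $\overline{\Omega_{P_0}}\to\overline{\Omega_P}$ that converge to the identity in $C^1$. After pulling back, the volume densities, the surface densities and the coefficients of the energy form converge uniformly.

The operators $T_P=\Lambda^{-2}$ therefore converge in norm on $H^1(\Omega_{P_0})$. They are self-adjoint for the converging energy inner products, and their spectra lie in $[0,4]$. By polynomial approximation, $\phi(T_P)$ depends continuously in norm on $P$ and on $\phi\in C([0,4])$. Substituting $v=\Lambda v'$ in the definition of $K$, it remains to note that $\Lambda\mathrm e^{it\Lambda}\chi(\Lambda/\lambda)=\phi(T_P)$ for a function $\phi$ that depends continuously on $(t,\lambda)$. ∎

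**Lemma III.8.** *For $a<1/2$ and $\ell\ge1$, the set*

$$\mathcal O(a,\ell)=\{P\in\mathcal D:K(P,\lambda)>\lambda^a\text{ for some }\lambda\ge\ell\}$$

*is open and dense in $\mathcal D$.*

*Proof.* Openness follows from Lemma III.7. For density, let $h(x_1)=-\delta\cos2x_1$ with small $\delta>0$. Consider $-\Delta$ on the planar cell $\{0<x_1<\pi/2,\ x_2>h(x_1)\}$, with a Dirichlet condition at $x_1=\pi/2$ and Neumann conditions elsewhere. The lowest eigenvalue on the cross-sections above height $\delta$ is $1$, so the spectrum below $1$ is discrete. For $U_0=\mathrm e^{-\delta x_2}\cos x_1$,

$$\int(|\nabla U_0|^2-U_0^2)=\frac1{2\delta}\int_0^{\pi/2}(\delta^2\cos^2x_1-\cos2x_1)\,\mathrm e^{2\delta^2\cos2x_1}dx_1=-\frac{\pi\delta}8+O(\delta^3)<0.$$

There is thus an eigenvalue $\tau^2\in(0,1)$. Reflection extends its eigenfunction to a $2\pi$-periodic Neumann solution $U$ of $(\Delta+\tau^2)U=0$ in $\{x_2>h(x_1)\}$, with finite $H^1$ norm on each period. By unique continuation, its trace is not identically zero.

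Choose $\psi\in C_c^\infty(\mathbb R)$ with $\psi(t)=t$ near $0$, and put

$$Y(x_1,x_2)=x_1+\psi(x_2-h(x_1))\,\frac{h'(x_1)}{1+h'(x_1)^2}.$$

Then $Y-x_1$ is bounded with all its derivatives, and $\partial_\nu Y=0$ on the graph of $h$.

Now let $P\in\mathcal D$. After a change that is arbitrarily small in $C^1$, $P$ is affine near a boundary point. In suitable coordinates, $P=-cx_d$ near $0$, with $c>0$. Subtract $c\delta\lambda^{-1}\cos(2\lambda x_1)$, multiplied by a fixed cutoff. For large $\lambda$ this changes $P$ by $O(\delta)$ in $C^1$, and near $0$ the new domain is $\{\lambda x_d>h(\lambda x_1)\}$.

Let $b$ be a smooth cutoff with small fixed support. We require that $b=1$ near $0$ and that $b$ is independent of $x_d$ for small $|x_d|$. Then

$$v(x)=U(\lambda x_1,\lambda x_d)\;b\big(\lambda^{-1}Y(\lambda x_1,\lambda x_d),x_2,\dots,x_d\big)$$

satisfies the Neumann condition. The second factor has gradient $O(1)$ and Laplacian $O(\lambda)$. Hence $[v]_{\tau\lambda}\lesssim\lambda^{-1/2}$, whereas $\|v\|_{L^1(\partial\Omega)}\gtrsim1$. The constants in Lemma III.1 are locally uniform on $\mathcal D$. Part (c) of that lemma therefore gives $K(4\tau\lambda)\gtrsim\lambda^{1/2}$ on the new domain, with a constant independent of large $\lambda$. ∎

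**Theorem III.9.** *The certification exponents of bounded Lipschitz domains in $\mathbb R^d$, $d\ge2$, are exactly the numbers in $[1/2,1]$. For each $s$ in this interval, the set $\{P:s(\Omega_P)=s\}$ is dense in $\mathcal D$.*

*Proof.* Corollary III.2 excludes smaller exponents, and Theorem III.3 excludes a finite gain for every $s\ge1$.

Take $\delta_j=(\log j)^{-j}$ and $\mathcal G=\{P\in\mathcal D:P-H\in C^\infty(B)\}$. This set is dense, and its elements have exponent $1$ by Corollary III.6. By Baire's theorem, $\bigcap_m\mathcal O(\frac12-\frac1m,m)$ is dense as well. Its elements have exponent $1/2$ by Lemma III.1(a).

Let $a=1-s\in(0,1/2)$ and $k(P,\lambda)=\lambda^{-a}K(P,\lambda)$. Fix a closed ball $\mathcal U\subset\mathcal D$, a point $P_0\in\mathcal G$ in its interior, and $\ell$ such that $k(P_0,\cdot)<2$ on $[\ell,\infty)$. We construct points $P_m\in\mathcal G$ in the interior of $\mathcal U$, and numbers $\lambda_m\ge\ell$ tending to infinity, such that

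$$k(P_m,\lambda)<2\quad(\lambda\ge\ell),\qquad k(P_m,\lambda_i)>\tfrac12\quad(1\le i\le m). \tag{16}$$

Given $P_m$, choose $\ell'>\max\{\ell,m,\lambda_1,\dots,\lambda_m\}$ so large that $Q(P)=\sup_{\lambda\ge\ell'}k(P,\lambda)$ satisfies $Q(P_m)<1$. By Lemma III.7, there is an open ball $\mathcal V\subset\mathcal U$ around $P_m$, of radius at most $2^{-m}$, on which the inequalities (16) persist for frequencies in $[\ell,\ell']$. By Lemma III.8, some $P'\in\mathcal V\cap\mathcal G$ has $Q(P')>1$.

On the segment from $P_m$ to $P'$, Corollary III.6(a) gives $k(P,\lambda)\to0$ uniformly as $\lambda\to\infty$. Thus $Q$ is continuous on this segment, and it equals $1$ at some point $P_{m+1}$. Choosing $\lambda_{m+1}\ge\ell'$ with $k(P_{m+1},\lambda_{m+1})>1/2$ completes the induction.

The limit $P\in\mathcal U$ satisfies $k(P,\lambda)\le2$ for $\lambda\ge\ell$ and $k(P,\lambda_i)\ge1/2$ for all $i$. Lemma III.1(a) gives $s(\Omega_P)=1-a=s$. ∎

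## IV. Examples

### A. A perturbation of the ball

For large $j_0$, the domain

$$\Omega=\Big\{x\in\mathbb R^d:\ |x|^2+\sum_{j\ge j_0}\frac{\cos(j!\,\mathbf e_j\cdot x)}{j!\,(\log j)^j}<1\Big\}$$

is star-shaped and arbitrarily close to the unit ball in $C^1$. By Corollary III.6(a), the certificate (3) holds on it for every $s<1$ and every $p\in[2,\infty]$. By Theorem III.5, its normalized Neumann eigenfunctions of frequency $\lambda$ satisfy $\|v\|_{L^2(\partial\Omega)}\le C_a\lambda^a$ for all $a>0$. The same holds for spectral clusters of unit width.

### B. Hölder boundaries

Replace $(\log j)^j$ by $(j!)^\alpha$, where $0<\alpha\le1/2$. Corollary III.6(b) and Theorem III.3 give

$$1-\alpha\ \le\ \sup\{s(\Omega):\Omega\text{ is of class }C^{1,\alpha}\}\ \le\ 1-\alpha/32.$$

The smallest possible loss on $C^{1,\alpha}$ domains is therefore of order $\alpha$. The example exceeds the exponent $2/3$ for $\alpha<1/3$, and the exponent $5/6$ for $\alpha<1/6$.

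### C. Neural networks

Every network with a smooth activation function solves (1) with its own residuals, so the certificates apply to it. For $p=2$, the obstructions are realized by networks as well.

**Proposition IV.1.** *Let $p=2$, $s\le1$ and $\gamma_s=\infty$. For the solution $u=0$ there are $\tanh$ networks with $R\to0$ and $R_b\to0$ in $L^2$ over the time interval $(0,1)$, with $R_0\to0$ in $H^1\times L^2$, and with $\|e(1)\|_s\to\infty$.*

*Proof.* Finite sums $\sum a_i(t)g_i(x)$ with $a_i\in C_c^\infty(0,1)$ and $g_i\in L^2(\partial\Omega)$ are dense among the boundary residuals. The gain is therefore infinite on them. The corresponding solutions belong to $C^\infty([0,1];V)$. By (F2), they are limits in $C^2([0,1];V)$ of smooth functions on $\mathbb R^{d+1}$. These are in turn limits of $\tanh$ networks in $C^2$ on compact sets [18, Thm. 4.1]. The residuals and the error are continuous under both approximations. ∎

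## V. Discussion

On finite time intervals, soft Neumann constraints for the Klein–Gordon equation can be certified without input-to-state stability. The interval considered in [1] is a special case. There the eigenfrequencies are separated and the eigenfunctions are uniformly bounded, so Lemma III.1(b) applies with $a=0$ and yields the known energy estimate. In higher dimensions this estimate always fails, although suitable roughness reduces the loss below every positive power of the frequency.

Theorem III.9 also limits attempts to compute gains on an approximate geometry. Every $C^1$ neighborhood of a $C^1$ domain contains domains with every exponent in $[1/2,1]$. Knowing the boundary to a finite $C^1$ accuracy therefore does not determine whether $\gamma_s$ is finite for any $s\in(1/2,1)$.

Some questions remain open. The threshold $\lambda_0$ in Theorem III.5 is not explicit, and we make no claim about the size of the effect at the frequencies resolved by a trained network. For $p=\infty$ our obstructions concern mild solutions, and we have not shown that networks realize them. Finally, the largest exponent on $C^{1,\alpha}$ domains is determined only up to the constant multiplying $\alpha$.
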